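# On the Decomposition of Pairwise Causal Background Knowledge: A Short Proof and Its Applications in Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Zhao, Liu and He proved that consistent knowledge about direct, ancestral and non-ancestral causal relations decomposes into a causal maximally partially directed acyclic graph (MPDAG) and an essentially unique residual set of direct causal clauses (DCCs). In this paper, we give a short proof of all four statements of their theorem. We first observe that Markov equivalence is itself expressed by DCCs, so that the problem concerns only orderings of the vertices. Then, we take an ordering that violates exactly one clause and places the tail of that clause as early as possible. Swapping two consecutive vertices in such orderings reveals the canonical form of the clause. The only outside result used is the characterization of Markov equivalence by skeletons and v-structures. Finally, the same method gives short proofs of their characterization of causal MPDAGs, their identifiability theorem, and their local orientation rule.

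## 1 Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and subject knowledge can narrow down the remaining candidates. For example, data may show that rainfall and crop yield are independent given soil moisture, which leaves three DAGs. Knowing that rainfall affects the yield selects one of them. In a larger graph, such knowledge may force one of several edges to leave a vertex without saying which, and a partially directed graph cannot record this.

Existing work treats three kinds of pairwise knowledge. Meek (1995) showed that MPDAGs represent direct causal knowledge exactly, and Fang and He (2020) did the same for non-ancestral knowledge. Fang et al. (2025) introduced DCCs to cover ancestral knowledge as well. Their main representation theorem says that whatever the MPDAG misses is recorded by a residual set of DCCs, which is unique up to superfluous heads.

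To our knowledge, theirs is the only published proof. It derives a consistency criterion from perfect elimination orderings of chain components, and turns it into a description of the implied clauses by induced subgraphs. It then compares two clause sets through a long analysis of potential leaf nodes in unions of these subgraphs.

Related uniqueness results exist outside causal inference. Korte and Lovász (1984) showed that the critical circuits of an antimatroid form its unique minimal defining family of circuits; see also Dietrich (1987) and Yoshikawa et al. (2017). Möhring et al. (2004) obtained a result of the same kind for AND/OR precedence constraints. After the translation in Proposition 1 below, these results are close relatives of statement (iii) of the decomposition theorem. We use none of them. In particular, we avoid the closure operators, free sets and circuits on which the antimatroid route rests.

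In this paper, we first express both Markov equivalence and pairwise knowledge as clauses on vertex orderings. Next, we deduce the decomposition theorem from two lemmas about orderings that violate exactly one clause. This proof needs no chordal graphs, chain components, Meek's rules or consistency criterion. Finally, we apply the method to three other theorems of Fang et al. (2025). The theorems are theirs, and our contribution is the proofs. We follow the theorem numbering of their revised arXiv version.

### 1.1 Causal Graphical Models

All graphs are finite and have at most one edge between two vertices. We write $pa$, $ch$, $sib$ and $adj$ for parents, children, neighbors along undirected edges, and all neighbors. A *v-structure* is a triple $A\to T\leftarrow B$ with $A$ and $B$ non-adjacent. A path is *chordless* if no two non-consecutive vertices on it are adjacent.

Two DAGs are Markov equivalent if and only if their skeletons and their v-structures coincide (Verma and Pearl, 1990). An equivalence class is denoted by $[\mathcal G^*]$. Here the *CPDAG* $\mathcal G^*$ is the common skeleton, with an edge directed exactly when all DAGs in the class agree on it.

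### 1.2 Pairwise Constraints and Direct Causal Clauses

A *pairwise causal constraint* on distinct vertices $X,Y$ states that $X$ is a parent of $Y$, that $X$ is an ancestor of $Y$, or that $X$ is not an ancestor of $Y$.

**Definition 1 (Direct Causal Clause; Fang et al., 2025).** A DCC $\kappa$, written $\kappa_t\xrightarrow{\rm or}\kappa_h$, has a tail $\kappa_t$ and a set of heads $\kappa_h$ not containing $\kappa_t$. A DAG satisfies $\kappa$ if some head is a child of the tail.

We identify a directed edge with a DCC having one head. We write $\gamma\preceq\kappa$ if $\gamma_t=\kappa_t$ and $\gamma_h\subseteq\kappa_h$, in which case $\gamma$ implies $\kappa$.

For a set $\mathcal B$ of pairwise constraints or DCCs, $[\mathcal G^*,\mathcal B]$ is the set of DAGs in $[\mathcal G^*]$ satisfying $\mathcal B$. If it is non-empty, $\mathcal B$ is *consistent*. The *MPDAG* $\mathcal H$ of $[\mathcal G^*,\mathcal B]$ is then the common skeleton, with an edge directed exactly when all DAGs in $[\mathcal G^*,\mathcal B]$ agree on it. With $\mathbf E_d(\mathcal H)$ denoting its directed edges, we put
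$$[\mathcal H]=[\mathcal G^*,\mathbf E_d(\mathcal H)],\qquad [\mathcal H,\mathcal R]=[\mathcal G^*,\mathbf E_d(\mathcal H)\cup\mathcal R].$$
Clearly $[\mathcal G^*,\mathcal B]\subseteq[\mathcal H]$.

Section 2 presents the decomposition theorem and the lemmas behind it, and Section 3 gives the applications. Appendices A.1–A.3 contain the complete proof of the decomposition theorem. The remaining appendices serve only Section 3.

## 2 A Representation by Vertex Orderings

### 2.1 Models of Direct Causal Clauses

Fix the skeleton of $\mathcal G^*$. An ordering $\pi$ of the vertices defines a DAG $\mathcal G_\pi$ by directing each edge toward its later endpoint, and every DAG with this skeleton arises in this way. We speak of children in $\pi$, and of $\pi$ satisfying a DCC, when we mean $\mathcal G_\pi$.

**Definition 2 (Model and Valid Clause).** A *model* of a DCC set $\mathcal F$ is an ordering that satisfies every clause in $\mathcal F$. A DCC is *valid* for $\mathcal F$ if every model satisfies it.

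Define a DCC set $\mathcal M$ as follows. For every two non-adjacent vertices $A,B$ with a common neighbor $T$, include the clauses $A\to T$ and $B\to T$ if they form a v-structure of $\mathcal G^*$. Otherwise, include $T\xrightarrow{\rm or}\{A,B\}$.

**Proposition 1.** *Let $\mathcal G^*$ be a CPDAG.*

*(i) $\mathcal G_\pi\in[\mathcal G^*]$ if and only if $\pi$ is a model of $\mathcal M$.*

*(ii) If a chordless path $(V_0,\dots,V_k)$ is directed in some DAG in $[\mathcal G^*]$, then it is directed in every DAG in $[\mathcal G^*]$ that contains $V_0\to V_1$.*

*(iii) For every pairwise constraint set $\mathcal B$, there is a DCC set $\mathcal K$ with $[\mathcal G^*,\mathcal B]=[\mathcal G^*,\mathcal K]$.*

For undirected $\mathcal G^*$, statement (i) is a familiar description of reversed perfect elimination orderings (see Eppstein, 2014, Section 5). Statement (iii) and the use of chordless paths are due to Fang and He (2020) and Fang et al. (2025).

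Whether a clause holds depends only on the children of its tail, and additional children cannot make it fail. The next lemma records this. We write $\sigma-\mathbf A$ for the ordering $\sigma$ with the vertices of $\mathbf A$ deleted.

**Lemma 1 (Splicing).** *Let $\mathcal F$ be a DCC set.*

*(i) An ordering is a model of $\mathcal F$ if each vertex has in it all the children that it has in some model of $\mathcal F$. That model may depend on the vertex.*

*(ii) If $\sigma,\pi$ are models and $\mathbf A$ is a suffix of $\pi$, then $(\sigma-\mathbf A,\mathbf A)$ is a model.*

*(iii) If $\sigma,\pi$ are models and $T$ is a vertex, then in some model the set of children of $T$ is $ch(T,\sigma)\cup ch(T,\pi)$.*

Statement (ii) is the union property of antimatroids, stated for orderings.

### 2.2 The Decomposition Theorem

**Definition 3 (Witness).** A *witness* for $\kappa\in\mathcal F$ is a model of $\mathcal F\setminus\{\kappa\}$ that violates $\kappa$.

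Thus, a clause has a witness exactly when the other clauses do not imply it. In the next two lemmas, validity refers to $\mathcal F$.

**Lemma 2.** *Suppose that $\mathcal F$ has a model and $\kappa\in\mathcal F$ has a witness. Then there is a witness $\omega$ for $\kappa$ such that the valid DCCs violated by $\omega$ have a least element $\kappa^*$ under $\preceq$.*

**Lemma 3.** *If two distinct clauses $\kappa,\gamma\in\mathcal F$ both have witnesses, then no valid DCC $\delta$ satisfies both $\delta\preceq\kappa$ and $\delta\preceq\gamma$.*

Lemma 2 is the main step. Every equivalent clause set must exclude $\omega$, and so must contain a weakening of $\kappa^*$. The extremal choice in its proof parallels Dietrich's (1987) description of critical circuits. Lemma 3 prevents two non-redundant clauses from weakening the same $\kappa^*$.

**Definition 4 (Residual Set).** Let $\mathcal B$ be consistent and $\mathcal H$ be the MPDAG of $[\mathcal G^*,\mathcal B]$. A DCC set $\mathcal R$ is a *residual set* if $[\mathcal H,\mathcal R]=[\mathcal G^*,\mathcal B]$ and $[\mathcal H,\mathcal R\setminus\{\kappa\}]\neq[\mathcal G^*,\mathcal B]$ for every $\kappa\in\mathcal R$. A DCC is *head-minimal* if it is $\preceq$-minimal among the DCCs that hold throughout $[\mathcal G^*,\mathcal B]$.

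Fang et al. (2025) call head-minimal clauses *minimally redundant*.

**Theorem 1 (Equivalent Decomposition; Fang et al., 2025, Theorem 7).** *Let $\mathcal G^*$ be a CPDAG, $\mathcal B$ a consistent set of pairwise constraints or DCCs, and $\mathcal H$ the MPDAG of $[\mathcal G^*,\mathcal B]$.*

*(i) A residual set exists.*

*(ii) All residual sets have the same cardinality.*

*(iii) Exactly one residual set, denoted by $\mathcal R^*$, consists of head-minimal DCCs.*

*(iv) Let $\mathcal R$ be any residual set. Each $\kappa\in\mathcal R$ satisfies $\kappa^*\preceq\kappa$ for exactly one $\kappa^*\in\mathcal R^*$, and each $\kappa^*\in\mathcal R^*$ satisfies $\kappa^*\preceq\kappa$ for exactly one $\kappa\in\mathcal R$. In particular, $\mathcal R$ is empty if and only if $\mathcal R^*$ is.*

The only property of $\mathbf E_d(\mathcal H)$ used in the proof is that its clauses hold throughout $[\mathcal G^*,\mathcal B]$. Replacing it by the empty set therefore also proves their Theorem 6, on equivalent non-redundant DCC sets.

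**Example 1.** Let $\mathcal G^*$ be the undirected graph on $\{X,A,B,C,Y\}$ in which only $X$ and $Y$ are non-adjacent. Suppose that $A\to B$ and that $X$ is an ancestor of $Y$. The models are the orderings in which $Y$ is last, $X$ is not second to last, and $A$ precedes $B$. Hence $\mathcal H$ directs $A\to B$ and the three edges at $Y$.

The clause $\kappa=X\xrightarrow{\rm or}\{A,B,C\}$ forms a residual set, with witness $(A,B,C,X,Y)$. No witness places $X$ earlier. The proof of Lemma 2 collects the vertices that can come just before $Y$ in a model, which gives $\kappa^*=X\xrightarrow{\rm or}\{B,C\}$.

## 3 Applications to Causal MPDAGs and Causal Inference

We need one more consequence of Lemma 1. It is an analogue, for orderings constrained by DCCs, of Chickering's (1995) theorem on covered edge reversals.

**Lemma 4.** *Any two models of a DCC set are joined by a sequence of models, each obtained from the previous one by swapping two consecutive vertices.*

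### 3.1 Characterizing Causal MPDAGs

A *causal MPDAG* is the MPDAG of $[\mathcal G^*,\mathcal B]$ for some CPDAG $\mathcal G^*$ and consistent pairwise constraint set $\mathcal B$. A *B-component* of a partially directed graph $\mathcal H$ is the subgraph induced by a connected component of its undirected part. Let $\mathcal H_c$ be $\mathcal H$ with all edges inside B-components made undirected.

**Theorem 2 (Fang et al., 2025, Theorem 1).** *A partially directed graph $\mathcal H$ is a causal MPDAG exactly when the following four conditions hold.*

*(i) $\mathcal H_c$ is a chain graph, that is, it has no partially directed cycle.*

*(ii) Every B-component has a chordal skeleton.*

*(iii) Any two vertices of one B-component have equal parent sets in $\mathcal H_c$.*

*(iv) If $X\to Y$ lies in a B-component $\mathcal C^b$, then $pa(X,\mathcal H)\subseteq pa(Y,\mathcal H)\setminus\{X\}$ and $adj(Y,\mathcal C^b)\setminus\{X\}\subseteq adj(X,\mathcal C^b)$.*

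### 3.2 Identifiability

Let $\mathbf X,\mathbf Y$ be disjoint vertex sets, and let $f$ be a density that factorizes according to the DAGs in $[\mathcal G^*]$. As usual, $f$ is taken to be positive, so that its conditional densities are defined. Each such DAG $\mathcal G$ defines $f(\mathbf y\mid do(\mathbf x))$ as the $\mathbf Y$-marginal of
$$\prod_{V\notin\mathbf X} f\big(v\mid pa(v,\mathcal G)\big)\Big|_{\mathbf X=\mathbf x}.\tag{1}$$
The effect of $\mathbf X$ on $\mathbf Y$ is *identifiable* in a set of DAGs if, for every $f$, they all give the same $f(\mathbf y\mid do(\mathbf x))$.

**Theorem 3 (Fang et al., 2025, Theorem 11).** *In the setting of Theorem 1, the same causal effects are identifiable in $[\mathcal G^*,\mathcal B]$ as in $[\mathcal H]$.*

Our proof keeps the idea of a Gaussian counterexample along a shortest path, which comes from Perković (2020) and Fang et al. (2025). Splicing removes the need for the second counterexample in the latter paper, and Lemma 4 replaces its appeal to Perković's identification theorem.

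### 3.3 Finding Possible Parental Sets

The *reduced form* of a DCC set is obtained by discarding each clause that has a head in $ch(\kappa_t,\mathcal G^*)$, and intersecting the remaining head sets with $sib(\kappa_t,\mathcal G^*)$. A clause lies *inside* a vertex set if its tail and all its heads belong to that set.

**Theorem 4 (Fang et al., 2025, Theorem 13).** *Let $\mathcal K$ be a consistent DCC set and $\mathcal H$ the MPDAG of $[\mathcal G^*,\mathcal K]$. Let $X$ be a vertex, $\mathbf S\subseteq sib(X,\mathcal H)$ and $\mathbf N=\{X\}\cup sib(X,\mathcal G^*)$. Let $D_X$ consist of the edges from $pa(X,\mathcal H)\cup\mathbf S$ to $X$ and from $X$ to its other neighbors. The following are equivalent.*

*(i) Some DAG in $[\mathcal G^*,\mathcal K]$ contains $D_X$.*

*(ii) The clauses of the reduced form of $\mathcal K\cup D_X$ that lie inside $\mathbf N$ are consistent with the induced subgraph $\mathcal G^*(\mathbf N)$. That is, some acyclic orientation of $\mathcal G^*(\mathbf N)$ without v-structures satisfies them.*

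## 4 Discussion

The uniqueness of the residual set rests on one property of DCCs: each constrains a single vertex, and remains true when that vertex gains children. Markov equivalence enters only through Proposition 1. Consequently, the argument applies to any non-empty class of acyclic orientations defined by DCCs. Ahn et al. (2026) recently proved an anti-exchange property for the Meek closure on sets of directed edges. How that structure relates to the vertex orderings used here is a question for future work.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The clauses in $\mathcal M$ say precisely that $\mathcal G_\pi$ has the v-structures of $\mathcal G^*$ and no others. This proves (i).

In (ii), no triple $(V_{i-1},V_i,V_{i+1})$ is a v-structure, so $\mathcal M$ contains $V_i\xrightarrow{\rm or}\{V_{i-1},V_{i+1}\}$. Hence $V_{i-1}\to V_i$ forces $V_i\to V_{i+1}$.

For (iii), a direct constraint is already a DCC. Given $X\neq Y$, let $\mathbf C$ be the set of second vertices of those chordless paths from $X$ to $Y$ that are directed in some DAG in $[\mathcal G^*]$. A shortest directed path in a DAG is chordless. Together with (ii), this shows that $X$ is an ancestor of $Y$ in $\mathcal G\in[\mathcal G^*]$ if and only if $\mathcal G$ satisfies $X\xrightarrow{\rm or}\mathbf C$. Since $\mathbf C$ consists of neighbors of $X$, the negation is expressed by the clauses $C\to X$ for $C\in\mathbf C$. ∎

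### A.2 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Statement (i) is immediate from Definition 1. In $(\sigma-\mathbf A,\mathbf A)$, each vertex in $\mathbf A$ has the same children as in $\pi$, and every other vertex keeps its children in $\sigma$. So (i) gives (ii). For (iii), apply (ii) to the suffix following $T$ in $\pi$. ∎

*Proof of Lemma 2.* Put $T=\kappa_t$. Choose a witness $\pi$ for $\kappa$ in which the suffix $\mathbf A$ following $T$ is as long as possible.

Let $\sigma$ be any model of $\mathcal F$, and let $S_\sigma$ be the last vertex of $\sigma-\mathbf A$. We have $S_\sigma\neq T$, since otherwise $ch(T,\sigma)\subseteq ch(T,\pi)$ and $\sigma$ would violate $\kappa$. Consider the orderings
$$\omega_\sigma=(\,\cdots,\,S_\sigma,\,T,\,\mathbf A),\qquad \omega'_\sigma=(\,\cdots,\,T,\,S_\sigma,\,\mathbf A),$$
where the dots list the remaining vertices in the order of $\sigma$.

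In both orderings, $T$ and the vertices of $\mathbf A$ keep their children in $\pi$. All other vertices keep their children in $\sigma$; for $S_\sigma$, this is because those children lie in $\mathbf A$. By Lemma 1(i), both orderings are models of $\mathcal F\setminus\{\kappa\}$. As $ch(T,\omega_\sigma)=ch(T,\pi)$, the ordering $\omega_\sigma$ is a witness. By the choice of $\mathbf A$, the ordering $\omega'_\sigma$ is not a witness, so it is a model of $\mathcal F$.

Passing from $\omega_\sigma$ to $\omega'_\sigma$ can create only the edge $T\to S_\sigma$. Therefore,
$$\text{every valid DCC violated by }\omega_\sigma\text{ has tail }T\text{ and has }S_\sigma\text{ as a head.}\tag{2}$$
Moreover, $T$ and $S_\sigma$ are adjacent, because the swap changes whether $\kappa$ holds. Thus $S_\sigma$ is a child of $T$ in $\sigma$, and the clause
$$\kappa^*=T\xrightarrow{\rm or}\{S_\sigma\mid\sigma\text{ is a model of }\mathcal F\}$$
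is valid.

Let $\omega$ be any one of the orderings $\omega_\sigma$. It violates $\kappa^*$, as no $S_\sigma$ lies in $\mathbf A$. If $\omega$ violates a valid DCC $\gamma$, then $\gamma_t=T$ by (2). Since $T$ has the same children in every $\omega_\sigma$, all of them violate $\gamma$. Applying (2) to each gives $\kappa^*\preceq\gamma$. ∎

*Proof of Lemma 3.* Suppose that $\delta\preceq\kappa$ and $\delta\preceq\gamma$, and let $T$ be the common tail. The two witnesses are models of $\mathcal F\setminus\{\kappa,\gamma\}$, and both violate $\delta$. By Lemma 1(iii), some model of $\mathcal F\setminus\{\kappa,\gamma\}$ gives $T$ the union of its two sets of children. This ordering still violates $\delta$. It satisfies $\kappa$ and $\gamma$, since each holds in the witness for the other. So it is a model of $\mathcal F$, and $\delta$ is not valid. ∎

### A.3 Proof of Theorem 1

Write $\mathcal C=[\mathcal G^*,\mathcal B]$. Any DCC set $\mathcal K$ with $[\mathcal H,\mathcal K]=\mathcal C$ contains a residual set, namely an inclusion-minimal subset with the same property. Proposition 1(iii) provides such a $\mathcal K$, which proves (i).

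Let $\mathcal R$ be any residual set, and put $\mathcal F=\mathcal M\cup\mathbf E_d(\mathcal H)\cup\mathcal R$. By Proposition 1(i), the models of $\mathcal F$ are the orderings $\pi$ with $\mathcal G_\pi\in\mathcal C$. In particular, validity does not depend on $\mathcal R$.

By Definition 4, each $\kappa\in\mathcal R$ lies outside $\mathcal M\cup\mathbf E_d(\mathcal H)$ and has a witness. Let $\omega_\kappa$ and $\kappa^*$ be given by Lemma 2, and put $\mathcal R^*=\{\kappa^*\mid\kappa\in\mathcal R\}$. We make three observations.

(a) *Each $\kappa^*$ is head-minimal.* A valid $\delta\preceq\kappa^*$ is violated by $\omega_\kappa$, so $\kappa^*\preceq\delta$.

(b) *For $\kappa,\gamma\in\mathcal R$, we have $\kappa^*\preceq\gamma$ if and only if $\kappa=\gamma$.* Since $\kappa$ is valid and violated by $\omega_\kappa$, we have $\kappa^*\preceq\kappa$. Lemma 3 excludes every other $\gamma$. In particular, $\kappa\mapsto\kappa^*$ is a bijection from $\mathcal R$ to $\mathcal R^*$.

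(c) *$\mathcal R^*$ does not depend on $\mathcal R$.* Let $\mathcal Q$ be another residual set and let $\kappa\in\mathcal R$. The DAG of $\omega_\kappa$ lies in $[\mathcal H]$ but not in $\mathcal C$. So $\omega_\kappa$ violates some $\gamma\in\mathcal Q$, and hence also $\gamma^*$. Lemma 2 gives $\kappa^*\preceq\gamma^*$, and (a) gives $\kappa^*=\gamma^*$. Thus $\mathcal R^*\subseteq\mathcal Q^*$, and equality follows by symmetry.

Statement (ii) follows from (b) and (c).

The clauses of $\mathcal R^*$ are valid and imply those of $\mathcal R$, so $[\mathcal H,\mathcal R^*]=\mathcal C$. Hence $\mathcal R^*$ contains a residual set. By (ii), this set has $|\mathcal R|=|\mathcal R^*|$ elements, so it is $\mathcal R^*$ itself. If a residual set $\mathcal Q$ consists of head-minimal clauses, then $\gamma^*=\gamma$ for all $\gamma\in\mathcal Q$, and so $\mathcal Q=\mathcal Q^*=\mathcal R^*$. With (a), this proves (iii).

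Finally, (iv) follows from (b) and (c). ∎

### A.4 Proof of Lemma 4

Let $\sigma\neq\pi$ be models, $\mathbf A$ their longest common suffix, and $Z$ the last vertex of $\pi-\mathbf A$. Swap $Z$ with its successor in $\sigma$. Only $Z$ can lose a child, and it keeps its children in $\pi$, which lie in $\mathbf A$. By Lemma 1(i), the result is a model. Repeating the swap brings $Z$ next to $\mathbf A$ and lengthens the common suffix. The lemma follows by induction. ∎

### A.5 Proof of Theorem 2

We first prove the necessity. Let $\mathcal H$ be the MPDAG of $\mathcal C=[\mathcal G^*,\mathcal B]$, and let $U-W$ be undirected in $\mathcal H$. By Proposition 1 and Lemma 4, two orderings with DAGs in $\mathcal C$ differ by swapping the consecutive vertices $U$ and $W$. An earlier vertex adjacent to just one of $U,W$ would give a v-structure in just one of these DAGs. Hence,
$$\text{in some }\mathcal G\in\mathcal C,\ U\text{ and }W\text{ have the same parents outside }\{U,W\}.\tag{3}$$

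Suppose that $P\to U$ is in $\mathcal H$ and $P$ is outside the B-component of $U$. Then $P\to W$ is in the DAG of (3). This edge joins different B-components, so it is directed in $\mathcal H$. Repeating this along undirected paths proves (iii).

By (iii), each segment $P\to U_1-\cdots-U_m$ of a partially directed cycle in $\mathcal H_c$ can be replaced by $P\to U_m$. This would give a directed cycle in $\mathcal H$, so (i) holds.

Next, let $X\to Y$ lie in a B-component. Suppose that this component contains a vertex $Z\neq X$ adjacent to $Y$ but not to $X$. We consider two cases.

**Case 1.** $X\to Y\leftarrow Z$ is a v-structure. Call $U$ marked if $X\to U\leftarrow Z$ is a v-structure. If $U$ is marked and $U-W$ is undirected, then $W\notin\{X,Z\}$, and $W$ is marked by (3). Starting from $Y$, the mark reaches $X$, which is impossible.

**Case 2.** Otherwise, $Y\to Z$ is in $\mathcal H$. Call $U$ marked if $Y\to U$ is in $\mathcal H$ and $U$ is not adjacent to $X$. Let $U$ be marked and $U-W$ be undirected. Then $W\neq Y$, and the DAG of (3) contains $X\to Y\to W$. If $X$ were adjacent to $W$, that DAG would contain $X\to W$, and hence $X\to U$. So $X$ is not adjacent to $W$, and $W$ is marked by Proposition 1(ii). Starting from $Z$, the mark reaches $Y$, which is impossible.

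This proves the second inclusion in (iv). For the first, let $P\to X$ be in $\mathcal H$. Then $P$ is adjacent to $Y$, either by (iii) or by the second inclusion applied to $P\to X$. Acyclicity gives $P\to Y$.

Case 1 also shows that no DAG in $\mathcal C$ has a v-structure inside a B-component. Every acyclic orientation of a chordless cycle of length at least four has a v-structure, so (ii) holds.

We next prove the sufficiency, eliminating simplicial vertices as Fang et al. (2025) do. A vertex is *simplicial* if its neighbors form a clique. Every non-complete chordal graph has two non-adjacent simplicial vertices (Dirac, 1961).

Fix a vertex $A$ and work in its B-component. By (iv), the directed edges there are transitive, and hence acyclic. Also by (iv), $A$ and its parents there form a clique $\mathbf Q$ that is closed under taking parents.

While vertices outside $\mathbf Q$ remain, one of them is simplicial, by (ii) and Dirac's theorem. Any child of such a vertex is again outside $\mathbf Q$, and is simplicial by (iv). So one of these simplicial vertices has no remaining child. Place it last, delete it, and repeat. Finally, order $\mathbf Q$ according to its directed edges. The resulting orientation extends the B-component, has no v-structure, and makes every sibling of $A$ a child of $A$.

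Orient every B-component in this way. The result is a DAG by (i). By (iii), both parents in any of its v-structures lie outside the B-component of the collider, so its v-structures are exactly those of $\mathcal H$. All DAGs so obtained therefore share one CPDAG $\mathcal G^*$. As $A$ varies, each undirected edge of $\mathcal H$ receives both directions. Hence $\mathcal H$ is the MPDAG of $[\mathcal G^*,\mathbf E_d(\mathcal H)]$. ∎

### A.6 Proof of Theorem 3

Call a path $(X,W_1,\dots,W_k)$ from $X\in\mathbf X$ to $W_k\in\mathbf Y$ *unstable* if no $W_i$ is in $\mathbf X$, its first edge is undirected in $\mathcal H$, and it is directed in some DAG in $[\mathcal H]$. Since $[\mathcal G^*,\mathcal B]\subseteq[\mathcal H]$, the following two steps suffice.

**Step 1.** *If there is no unstable path, the effect is identifiable in $[\mathcal H]$.*

By Lemma 4, we need only compare two models of $\mathcal M\cup\mathbf E_d(\mathcal H)$ that differ by swapping consecutive vertices $U,W$. We may assume that $U$ and $W$ are adjacent, so that $U-W$ is undirected in $\mathcal H$. No other vertex changes its parents.

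If both are in $\mathbf X$, then (1) is unchanged. If neither is, the product of their two factors is, in both orderings, the conditional density of $(U,W)$ given all earlier vertices. So (1) is again unchanged.

Now let $U\in\mathbf X$ and $W\notin\mathbf X$. The two DAGs agree once $\mathbf X$ is deleted. Let $\mathbf Z$ consist of $\mathbf Y$ and its ancestors in this common subgraph. Then $W\notin\mathbf Z$, since otherwise $U\to W$ would begin an unstable path. Integrate the variables outside $\mathbf X\cup\mathbf Z$ out of (1), children first. Only the factors of the vertices in $\mathbf Z$ remain, and these are the same for both DAGs.

**Step 2.** *If there is an unstable path, the effect is not identifiable in $[\mathcal G^*,\mathcal B]$.*

Here, models are the orderings whose DAGs lie in $[\mathcal G^*,\mathcal B]$. Lemma 1 applies to them by Proposition 1. Take a shortest unstable path. By minimality, $(W_1,\dots,W_k)$ is chordless, and if $X$ is adjacent to $W_2$, then $X\to W_2$ is in $\mathcal H$.

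Choose a model $\sigma$ containing $X\to W_1$ and a model $\pi$ containing $W_1\to X$. We claim that both can be chosen to contain $W_1\to\cdots\to W_k$. For $k=1$ there is nothing to show. For $k\geq2$, by Proposition 1(ii), it suffices to obtain $W_1\to W_2$.

Some model contains $W_1\to W_2$, as the reverse edge is not in $\mathcal H$. By Lemma 1(iii), we may assume that $\pi$ does. If $X$ is not adjacent to $W_2$, then $\sigma$ contains this edge by Proposition 1(ii). Otherwise, both $X$ and $W_1$ precede $W_2$ in $\pi$. Let $\mathbf A$ be the suffix of $\pi$ starting at $W_2$, and replace $\sigma$ by the model $(\sigma-\mathbf A,\mathbf A)$, which contains $X\to W_1\to W_2$. This proves the claim.

Let $(X,W_1,\dots,W_k)$ be a centered Gaussian Markov chain with unit variances and consecutive correlations $1/2$, and let all other variables be independent standard normals. This density factorizes along both $X\to W_1\to\cdots\to W_k$ and $X\leftarrow W_1\to\cdots\to W_k$, and hence according to both $\mathcal G_\sigma$ and $\mathcal G_\pi$. By (1), $E(W_k\mid do(\mathbf x))$ equals $2^{-k}x$ under $\mathcal G_\sigma$ and $0$ under $\mathcal G_\pi$. ∎

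### A.7 Proof of Theorem 4

We use a standard fact (Meek, 1995; Andersson et al., 1997): $\mathcal G^*$ is a chain graph, and the DAGs in $[\mathcal G^*]$ are exactly the graphs obtained by replacing its undirected part with an acyclic orientation of that part without v-structures.

Hence, deleting the directed edges of $\mathcal G^*$ and passing to reduced forms changes neither statement. We may therefore assume that $\mathcal G^*$ is undirected, and that every head of a clause in $\mathcal F=\mathcal M\cup\mathcal K$ is adjacent to its tail. Restricting a DAG to $\mathbf N$ shows that (i) implies (ii).

Assume (ii), and let $\mathbf U$ be the set of neighbors of $X$ outside $pa(X,\mathcal H)\cup\mathbf S$. There is an ordering $\lambda$ of $\mathbf N$ that satisfies all clauses of $\mathcal F$ inside $\mathbf N$, and in which exactly the vertices of $\mathbf U$ follow $X$. Each vertex of $\mathbf S\cup\mathbf U$ is a child of $X$ in some model of $\mathcal F$. Repeated use of Lemma 1(iii) thus gives a model $\pi$ with $ch(X,\pi)=\mathbf S\cup\mathbf U$.

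Form $\tau$ from $\pi$ by moving $\mathbf S$, in the order of $\pi$, to just before $X$, and moving $\mathbf U$, in the order of $\lambda$, to just after $X$. Then $\mathcal G_\tau$ contains $D_X$. It remains to show that $\tau$ is a model.

Let $V\in\mathbf S\cup\mathbf U$ have a neighbor $W\notin\mathbf N$. Then $W$ follows $V$ in $\pi$, since otherwise $X\to V\leftarrow W$ would be a v-structure. Hence $W$ also follows $V$ in $\tau$. It follows that every vertex outside $\{X\}\cup\mathbf U$ keeps its children in $\pi$, so the clauses with such a tail hold in $\tau$.

Now let $\kappa\in\mathcal F$ have its tail in $\{X\}\cup\mathbf U$. If $\kappa$ has a head outside $\mathbf N$, then its tail is in $\mathbf U$, and we have just seen that this head is a child of the tail. Otherwise $\kappa$ lies inside $\mathbf N$. It then holds because its tail has the same children within $\mathbf N$ in $\tau$ as in $\lambda$. ∎
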